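# Understanding the Gain from Tighter Ranking Bounds: A Square-Root Law for Linear Recommenders under Monotone Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy bounds the logarithm of the target item's rank, and truncating its normalizing term tightens the bound. We ask how much of this tightness an efficient learner can turn into ranking quality. We study scorers that are linear in their trainable parameters and can express the true order of the items, though not necessarily their probabilities. Specifically, log-probabilities are a query-dependent, nondecreasing, 1-Lipschitz function of an unknown linear score with bounded weight norm and range at most $B$. Feature differences only need a bounded second moment.

In this setting, cross-entropy and every other symmetric, differentiable, convex loss that rewards the target can miss the optimal expected log-rank by $\Omega(B)$. We give a polynomial-time stochastic update that misses it by at most $\frac12\log B+7$, whatever the catalog size and dimension. When tuned to the metric, it also approximates hit rate and reciprocal rank within a factor $O(\sqrt B)$, and NDCG within $O(\log B)$, up to an arbitrarily small additive error. Both orders and the coefficient $\frac12$ are optimal among statistical query algorithms with any fixed polynomial budget.

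## 1 Introduction

The training loss can decide which of two recommenders looks better. Xu et al. [1] found that small sequential models overtake fine-tuned large language models once both are trained with cross-entropy (CE). They explain this by the fact that CE bounds ranking metrics.

They also show that the bound survives when items ranked below the target are removed from the normalizing term, and they hypothesize that such tighter bounds allow better recommendation. Their experiments give a mixed answer. Moderate truncation helps a little, while the tightest truncation does worst [1, 2].

The tightest bound has the right infimum, namely the best achievable expected log-rank. The open issue is therefore algorithmic: *how close to this infimum can efficient training get, and is that better than CE?*

If the softmax model is exactly right, CE already recovers the optimal ranking. The question matters when a model can order the items correctly but cannot match their probabilities, for example because some users are decisive and others click almost at random. We answer it for linear scorers under the monotone Lipschitz model of Definition 1. The answer depends on the range $B$ of the true scores.

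- **Convex losses can lose a constant fraction of the score range.** On a single two-dimensional instance, every symmetric, differentiable, convex loss that rewards the target has excess log-rank $\Omega(B)$ (Theorem 2). This includes CE and all its uniformly sampled approximations in [1].

- **Contrasting the target with its rank neighbors is exponentially better.** An update with $O(\sqrt B)$ negatives, chosen from the current ranking, has excess log-rank at most $\frac12\log B+7$ (Theorems 3 and 4). With $K$ uniformly sampled negatives and $N$ items, a similar guarantee holds down to rank $N/(K+1)$ (Corollary 5).

- **The square root is a computational barrier.** For large $B$, no statistical query algorithm with a fixed polynomial budget improves these rates, even if it may output an arbitrary ranking function (Theorem 6).

To see the scale, note that an item can have constant probability only if $B\ge\log N-O(1)$. For $B\approx2\log N$, the convex losses can lose a factor $\Omega(N)$ in top-1 hit rate, while the new update loses $O(\sqrt{\log N})$. These are worst-case results. We have not optimized the constants and report no experiments.

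## 2 Related Work

**Cross-entropy and ranking metrics.** Bruch et al. [3] connected CE to NDCG and reciprocal rank, and the truncated bounds come from [1, 2]. Consistency results for softmax-type losses [4] concern unrestricted scorers, so they do not apply when a model can express only the order. LambdaRank [5], WARP [6] and Talos [7] use rank information during training. We know of no approximation guarantee for them in our setting.

**Learning under monotone noise.** The assumption that choice probabilities are ordered like a linear score is due to Manski [8]. Fox [9] used its stability under passing to subsets of items.

For two items, the model is a form of Massart noise. Efficient halfspace learners reach the worst-case noise level [10–13], and doing better is hard for statistical query algorithms [14, 15]. We borrow the idea of dividing an update by the current margin from [11–13], in the form used by the Perspectron [12].

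With many classes, even random label noise is hard for statistical queries [16]. Efficient robust learners are known under Gaussian or log-concave features [17–19]. Our guarantee assumes no particular feature distribution, uses one click per query, competes with the Bayes-optimal ranking, and has a factor independent of the number of classes. We are not aware of an earlier guarantee of this kind.

**Lower-bound techniques.** Theorem 2 is in the spirit of Long and Servedio [20]; see also [10, 21]. Theorem 6 uses the hidden-direction method and Gaussian quadrature of [22], together with the polynomial lifting and small label-dependent shifts of [14–16]. The additional work is to make the whole label distribution monotone while keeping the score range quadratic in the number of labels.

## 3 Preliminaries

Let $\mathcal I$ be a catalog of $N\ge2$ items. A query $q$ supplies features $x_{qv}\in\mathbb R^d$, and a weight vector $w$ gives scores $s_v=\langle w,x_{qv}\rangle$. An item embedding table on top of a frozen encoder $h$ is the case $x_{qv}=e_v\otimes h(q)$. We omit $q$ when it is clear.

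The target $v_+$ is drawn from a positive distribution $p_q$, and the learner sees independent pairs $(q,v_+)$. Write $r_w(v)$ for the rank of $v$, with ties broken by a fixed order, and let $r_w=r_w(v_+)$. Logarithms are natural unless marked.

**Definition 1.** Let $B,W\ge1$. An instance is *$(B,W)$-ordered* if $\mathbb E\max_{u,v}\|x_{qu}-x_{qv}\|^2\le1$ and there is a vector $w^*$ with $\|w^*\|\le W$ whose scores satisfy, almost surely,
$$
0\le\log\frac{p_q(u)}{p_q(v)}\le s_u^*-s_v^*\le B
\qquad\text{whenever }s_u^*\ge s_v^*. \tag{1}
$$

Thus $p_q(v)\propto\exp f_q(s_v^*)$, where $f_q$ is nondecreasing and 1-Lipschitz and may vary arbitrarily with $q$. For example, each user may have a private softmax temperature of at least one and a private share of uniformly random clicks. The learner knows only $B$ and $W$.

A *gain* is a nonincreasing function $\phi:\mathbb N\to[0,1]$. The standard ones are
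$$
\mathrm{HR@}t(r)=\mathbf 1\{r\le t\},\qquad \mathrm{RR}(r)=\frac1r,\qquad \mathrm{NDCG}(r)=\frac1{\log_2(1+r)}.
$$
Put $r_*=r_{w^*}$. Since $w^*$ sorts the items by probability, it is optimal among all ranking functions for every gain and for expected log-rank.

For a learned ranking, $\hat r$ denotes the rank of a fresh target. Probabilities include the randomness of training. The *gap* of the learner is $\mathbb E\log\hat r-\mathbb E\log r_*$.

**Table 1.** Worst-case behavior on $(B,W)$-ordered instances, for a fixed cutoff $t$.

| Method | Gap | Factor lost in HR@$t$ and RR | Factor lost in NDCG |
|---|---|---|---|
| Convex losses of Section 4.2 | $\Omega(B)$ | $e^{\Omega(B)}$ | $\Omega(B)$ |
| Algorithm 1 | $\le\frac12\log B+7$ | $O(\sqrt B)$ | $O(\log B)$ |
| Polynomial-budget statistical queries | $\ge(\frac12-o(1))\log B$ | $\Omega(\sqrt B)$ | $\Omega(\log B)$ |

## 4 The Role of Tightness in Optimizing Ranking Capability

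All proofs are in Appendix A.

### 4.1 The Tightest Bound

The tightest member of the family in [1] keeps only the target and the items ahead of it:
$$
\ell_{\rm tight}(w)=\log\sum_{v:\,r_w(v)\le r_w}\exp(s_v-s_{v_+}).
$$

**Proposition 1.** *On a $(B,W)$-ordered instance, for every $w$ and $\rho>0$,*
$$
\mathbb E\log r_w\le\mathbb E\,\ell_{\rm tight}(\rho w)\le\mathbb E\log r_w+\rho\|w\|.
$$
*Hence $\inf_w\mathbb E\,\ell_{\rm tight}(w)=\mathbb E\log r_*$.*

The gap is therefore the suboptimality in the tightest bound after rescaling. With unlimited time, a gap of $\varepsilon$ needs only $\mathrm{poly}(d,\log N,1/\varepsilon)$ examples. This follows from uniform convergence, since linear scorers induce only $(nN)^{O(d)}$ ranking patterns on $n$ examples.

### 4.2 Revisiting Convex Losses

Call a loss $\ell:\mathbb R^N\times\mathcal I\to\mathbb R$ *admissible* if:

1. it is convex and differentiable in the scores;
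2. it is invariant under relabeling the items;
3. it rewards the target at the origin, meaning $\nabla\ell(0,v)=c\mathbf 1-Ge_v$ for some $c$ and some $G>0$.

After averaging over uniform negatives, this covers CE, BCE, BPR, NCE, NEG, importance sampling and scaled cross-entropy, for all fixed values of their parameters in [1].

**Theorem 2.** *Let $B\ge8$ and $N=2\lfloor e^{B/2-1}/2\rfloor$. There is a $(B,2B)$-ordered instance with $d=2$ and $\mathbb P(r_*=1)\ge1/14$ on which the following holds. If $w$ minimizes the expectation of an admissible loss, either freely, with weight decay, or over a centered Euclidean ball of positive radius, then*
$$
\mathbb E\log r_w-\mathbb E\log r_*\ge\frac B{84},
\qquad
\mathbb P(r_w\le t)\le\frac{3t}{2N}\quad\text{for all }t<N.
$$

On this instance, unlimited data leave these losses with at most $1.5$ times the hit rate of a random list.

### 4.3 Contrasting the Target with Its Rank Neighbors

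Set
$$
\omega=\sqrt{2B+2},\qquad \kappa=\lceil4\omega+6\rceil\le15\sqrt B.
$$
We cut the current ranking into *pages* of $t$ consecutive slots, padding the last page with empty slots. The algorithm takes an accuracy $\varepsilon\in(0,1]$ and a distribution $\mu$ over page sizes $t$ and page numbers $k$. The choice of $\mu$ selects the metric.

**Algorithm 1.** Let $\tau=1/\lceil2\kappa/\varepsilon\rceil$, $T=\lceil144\kappa^4W^2/\varepsilon^4\rceil$ and $w_1=0$. In each of $T$ rounds, take a fresh pair $(q,v_+)$ and rank the items by the current $w$.

1. If the scores span more than $B+1$, set $g=x_{\rm last}-x_{\rm first}$ and go to step 5.
2. Draw $(t,k)\sim\mu$. Select $v_+$ from its own page, and an independent uniform slot from every other page. Let $u_1,\dots,u_n$ be the items selected from pages $k,k+1,\dots$, in rank order.
3. Put index $i$ in bin $\lfloor(s_{u_1}-s_{u_i})/\omega\rfloor$. Build a multigraph on $\{1,\dots,n\}$ with two kinds of edges:
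   - a *path edge* $\{i,i+1\}$ of weight $f_e=\omega+1$ for each $i<n$;
   - a *star edge* $\{1,a\}$ of weight $f_e=2$ for each $a>1$ that is first in its bin.
4. Set
$$
g=\sum_{e=\{i,j\}:\ u_i=v_+}f_e\,\frac{x_{u_i}-x_{u_j}}{|s_{u_i}-s_{u_j}|+\tau}.
$$
5. Add $\frac{W\tau}{\kappa\sqrt T}\,g$ to $w$ and project onto the ball of radius $W$.

Output one of $w_1,\dots,w_T$ uniformly at random.

**Theorem 3.** *On every $(B,W)$-ordered instance and for every $\mu$, the output satisfies $\mathbb E_{(t,k)\sim\mu}\,\Delta_{t,k}\le\varepsilon$, where*
$$
\Delta_{t,k}=\mathbb P\big(r_*\le t,\ \hat r>(k-1)t\big)-\kappa\,\mathbb P\big((k-1)t<\hat r\le kt\big). \tag{2}
$$

The first term in (2) counts targets that belong on page one but appear on page $k$ or later. The theorem charges them to the clicks that page $k$ receives.

The mechanism is as follows. Given the selected items, the graph does not depend on which one was clicked, so each edge has nonnegative expected correlation with $w^*$. A likely item buried among unlikely neighbors makes this correlation large. Dividing by score differences makes the correlation with the current $w$ telescope along the path. The path then costs about $\omega$ and the star about $B/\omega$, and these balance at $\sqrt B$.

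**Theorem 4.** *Each statement below holds on every $(B,W)$-ordered instance, for an explicit $\mu$ that depends only on $N$, $B$ and the metric.*

*(a) With $O(B^2W^2\log^8N)$ examples,*
$$
\mathbb E\log\hat r\le\mathbb E\log r_*+\tfrac12\log B+7.
$$

*(b) For any gain $\phi$, with $O(B^2W^2/\varepsilon^4)$ examples,*
$$
\mathbb E\phi(\hat r)\ge\frac{\mathbb E\phi(r_*)}{\kappa}-\varepsilon.
$$

*(c) For any gain $\phi$, with $O(B^2W^2/\varepsilon^4)$ examples, $\mathbb E\phi(\hat r)\ge\frac12\mathbb E\phi(\kappa r_*)-\varepsilon$. In particular,*
$$
\mathbb E\,\mathrm{NDCG}(\hat r)\ge\frac{\mathbb E\,\mathrm{NDCG}(r_*)}{2\log_2(2\kappa)}-\varepsilon.
$$

Truncated losses require scoring the whole catalog. Algorithm 1 can instead work on a sample.

**Corollary 5.** *On a $(B,W)$-ordered instance, run the algorithm of Theorem 4(a) on lists formed by the target and $K\ge1$ other items drawn uniformly without replacement. With $a=N/(K+1)$, the full-catalog ranks satisfy*
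$$
\mathbb E\log\max\{\hat r,a\}\le\mathbb E\log\max\{r_*,a\}+\tfrac12\log B+8.
$$

### 4.4 Computational Complexity

A round of Algorithm 1 costs $O(Nd+N\log N)$, with $K+1$ in place of $N$ in Corollary 5. Step 4 uses at most three negatives unless the target is $u_1$, in which case it uses $O(\sqrt B)$.

A *statistical query* (SQ) algorithm [23] submits functions $\chi(q,v_+)\in[-1,1]$ and receives their means up to an adversarial error, called the tolerance. Algorithm 1 has an SQ version with a polynomial budget. Its analysis needs the mean of $g$ only to accuracy $O(\varepsilon/W)$, and this mean can be queried coordinatewise after clipping.

**Theorem 6.** *Fix $c\ge1$ and $0<\gamma\le1/10$. There is a constant $C_0=C_0(c,\gamma)$ such that the following holds for all sufficiently large $B$ and every integer $t\ge1$. Put $m=\lfloor\sqrt{B/C_0}\rfloor$ and $N=mt$. There are $d$ and $W$, polynomial in $N$, with this property.*

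*Consider any randomized SQ algorithm that makes at most $(NdW)^c$ queries of tolerance $(NdW)^{-c}$ and outputs an arbitrary ranking function. For some $(B,W)$-ordered instance and some valid oracle,*
$$
\mathbb P(\hat r\le j)\le\frac{3j}N\quad\text{for all }j, \tag{3}
$$
*whereas*
$$
\mathbb P(r_*=j)\ge\frac1{3t}\quad\text{for all }j\le t,
\qquad
\mathbb E\log r_*\le\log t+1+4\gamma\log m. \tag{4}
$$

By (3), $\hat r$ stochastically dominates a uniform variable on $[0,N/3]$, so $\mathbb E\log\hat r\ge\log(N/3)-1$. Summation by parts also gives $\mathbb E\phi(\hat r)\le\frac3N\sum_{j\le N}\phi(j)$ for every gain. Comparing with (4) yields the last row of Table 1:

1. The gap is at least $(1-4\gamma)\log m-4=(\frac12-2\gamma)\log B-O(1)$.
2. HR@$t$ loses a factor of at least $m/9=\Omega(\sqrt B)$.
3. For $t\ge m$, RR loses a factor of at least $m/18=\Omega(\sqrt B)$.
4. For $t=1$, NDCG loses a factor $\Omega(\log B)$.

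The implied constants may depend on $c$ and $\gamma$.

## 5 Conclusion

For linear scorers under monotone Lipschitz preferences, the worst-case gap in the tightest ranking bound is $\Omega(B)$ for admissible convex losses and arbitrarily small with unlimited computation. For polynomial-budget SQ learning it is $(\frac12+o(1))\log B$, and a simple update based on rank neighbors attains this value. Two questions remain open: whether the lower bound extends beyond statistical queries, and whether the update helps when the encoder is trained as well.

## A Proofs

### A.1 Proof of Proposition 1

Positive rescaling preserves ranks. Each of the $r_w$ terms in $\ell_{\rm tight}(\rho w)$ lies between $1$ and $\exp(\rho\|w\|\max_{u,v}\|x_u-x_v\|)$. Taking logarithms and expectations gives both inequalities. The infimum follows by taking $w=w^*$ and $\rho\to0$. ∎

### A.2 Proof of Theorem 2

**The instance.** Fix $\sigma\in\{\pm1\}^N$ with $\sum_v\sigma_v=0$, and let $h_v=\mathbf 1\{v=1\}-1/N$. There are three queries.

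| Query | Probability | $x_v$ | $p(v)$ |
|---|---|---|---|
| flat | $3/7$ | $(\sigma_v,0)$ | $1/N$ |
| weak | $3/7$ | $(0,\sigma_v)$ | $(1+\sigma_v/2)/N$ |
| sharp | $1/7$ | $(h_v,-h_v)$ | $\frac12$ if $v=1$, otherwise $\frac1{2(N-1)}$ |

The vector $w^*=(B/2,1)$ satisfies (1), because $\log3\le2$ and $\log(N-1)\le B/2-1$. Halving the features and doubling $w^*$ gives a $(B,2B)$-ordered instance. This only changes the decay strength or the radius, so we work with the displayed features. The sharp query gives $\mathbb P(r_*=1)\ge1/14$.

**The expected loss.** Let $f(z)=\ell(z\sigma,v)$ for an item with $\sigma_v=1$. By symmetry, the loss is $f(-z)$ when $\sigma_v=-1$. The function $f$ is convex, with $f'(0)=-G$. The expected loss is
$$
\tfrac37F_1(w_1)+\tfrac37F_2(w_2)+\tfrac17F_3(w_1-w_2),
$$
where
$$
F_1(z)=\tfrac12f(z)+\tfrac12f(-z),\qquad F_2(z)=\tfrac34f(z)+\tfrac14f(-z),
$$
and $F_3$ is convex with $F_3'(0)=-G(\frac12-\frac1N)\ge-G/2$. Monotonicity of $f'$ gives
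$$
F_2'(z)\le-\tfrac G2\quad(z\le0),\qquad
F_2'(z)=\tfrac32F_1'(z)+\tfrac12f'(-z)\le\tfrac32F_1'(z)-\tfrac G2\quad(z\ge0). \tag{5}
$$

**The minimizer.** In each of the three forms of minimization, there is $\lambda\ge0$ with
$$
\tfrac37F_1'(w_1)+\lambda w_1=-\tfrac17F_3'(w_1-w_2),\qquad
\tfrac37F_2'(w_2)+\lambda w_2=\tfrac17F_3'(w_1-w_2).
$$
Let $H(z)=\frac37F_1'(z)+\lambda z$, which is nondecreasing.

Suppose $w_1\ge w_2$. Then $F_3'(w_1-w_2)\ge-G/2$, so
$$
H(w_1)\le\frac G{14},\qquad \tfrac37F_2'(w_2)+\lambda w_2\ge-\frac G{14}.
$$
By (5), the second inequality forces $w_2>0$, and then $\frac32H(w_2)\ge G/7$. Hence $H(w_2)\ge2G/21>H(w_1)$, contradicting monotonicity.

So $w_1<w_2$, and item 1 is ranked last on the sharp query. On every query, each position before the last then has probability at most $3/(2N)$. This proves the hit-rate bound.

The excess log-rank on the sharp query is $\frac12(1-\frac1{N-1})\log N\ge\frac13\log N$, and it is nonnegative on the other two. Since $\log N\ge B/4$, the gap is at least $B/84$. ∎

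### A.3 Proof of Theorem 3

We treat one edge, then the whole graph, and then the training process.

**Lemma 7.** *Let $a,b,\tau>0$ and $h\ge0$, and suppose $(a-b)\delta\ge(a-b)\log(a/b)$. Then*
$$
\frac{(a-b)(\delta-h)}{h+\tau}\ge\frac{2(\sqrt a-\sqrt b)^2}{h+\tau}-(a-b)-\frac{\tau(a+b)}4.
$$

*Proof.* The left side equals
$$
\frac{(a-b)\delta+\tau(a-b)}{h+\tau}-(a-b).
$$
Cauchy–Schwarz applied to $\int_b^az^{-1/2}dz$ gives $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. Also,
$$
\tau|a-b|\le2(\sqrt a-\sqrt b)^2+\frac{\tau^2(\sqrt a+\sqrt b)^2}8\le2(\sqrt a-\sqrt b)^2+\frac{\tau^2(a+b)}4.
$$
Combine these bounds and use $h+\tau\ge\tau$. ∎

**Lemma 8.** *Consider the graph of step 3, with $n\ge1$. Let $P_i=t\,p_q(u_i)$ and $S=\sum_iP_i$. For an edge $e=\{i,j\}$ with $i<j$, put $h_e=s_{u_i}-s_{u_j}$ and $\delta_e=s^*_{u_i}-s^*_{u_j}$. Define*
$$
D=\sum_ef_e\,\frac{(P_i-P_j)(\delta_e-h_e)}{h_e+\tau}.
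$$
*Then $\max_iP_i\le D+\frac\kappa2(P_1+\tau S)$.*

*Proof.* By (1), Lemma 7 applies to every edge. Write $h_l=s_{u_l}-s_{u_{l+1}}$ and
$$
\mathcal E=\sum_{l<n}\frac{(\sqrt{P_l}-\sqrt{P_{l+1}})^2}{h_l+\tau}.
$$
The terms $P_l-P_{l+1}$ telescope, so the path edges contribute at least $(\omega+1)(2\mathcal E-P_1-\tau S/2)$ to $D$.

Let $A$ be the set of indices $a>1$ that are first in their bins. The scores span at most $B+1=\omega^2/2$, so $|A|\le\omega/2$. Each star edge contributes at least $2(P_a-P_1)-\tau S/2$. Therefore
$$
D\ge2(\omega+1)\mathcal E+2\sum_{a\in A}P_a-(2\omega+1)P_1-\Big(\frac{3\omega}4+\frac12\Big)\tau S. \tag{6}
$$

Fix $i$, and let $a$ be the first index of its bin. Recall that $1/\tau$ is an integer. If $i-a\le1/\tau$, put $j=a$. Otherwise let $j$ minimize $P_j$ over $\{i-1/\tau,\dots,i\}$, so that $P_j\le\tau S$. In both cases $j$ lies in the bin of $i$, and
$$
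P_j\le P_1+\sum_{a'\in A}P_{a'}+\tau S,\qquad\sum_{l=j}^{i-1}(h_l+\tau)\le\omega+1.
$$
Cauchy–Schwarz along the path from $j$ to $i$ gives
$$
P_i\le2P_j+2(\sqrt{P_i}-\sqrt{P_j})^2\le2P_j+2(\omega+1)\mathcal E.
$$
Together with (6), this yields
$$
P_i\le D+(2\omega+3)P_1+\Big(\frac{3\omega}4+\frac52\Big)\tau S.
$$
Both coefficients are at most $\kappa/2$. ∎

**Lemma 9.** *Let $\Delta_{t,k}(w)$ be (2) with $r_w$ in place of $\hat r$. The update at $w$ satisfies*
$$
2\,\mathbb E\langle g,w^*-w\rangle\ge\mathbb E_\mu\Delta_{t,k}(w)-\kappa\tau,
\qquad
\mathbb E\|g\|^2\le(\kappa/\tau)^2.
$$

*Proof.* We prove the first inequality conditionally on $q$ and $(t,k)$. If step 1 applies, then $\langle g,w^*-w\rangle\ge-B+(B+1)=1$, which suffices.

Otherwise, let $\mathbb P_0$ be the law of a selection $U$ of one independent uniform slot per page. In the algorithm,
$$
\mathbb P(v_+=v,\ U)=t\,p_q(v)\,\mathbf 1\{v\in U\}\,\mathbb P_0(U).
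$$
Given $U$, the graph does not depend on $v_+$. Adding the contributions of the two endpoints of each edge gives $\mathbb E\langle g,w^*-w\rangle=\mathbb E_0D$. When $n=0$, we set $D$, $P_1$, $S$ and $\max_iP_i$ to zero.

Each item is selected with probability $1/t$ under $\mathbb P_0$. Hence $\mathbb E_0P_1=p_q(\text{page }k)$ and $\mathbb E_0S\le1$.

Let $V=\{v:r_{w^*}(v)\le t,\ r_w(v)>(k-1)t\}$, and let $n_z\le t$ count the items of $V$ with $p_q(v)>z$. By independence across pages, at least one of these items is selected with probability at least $1-e^{-n_z/t}\ge n_z/(2t)$. Thus
$$
\mathbb E_0\max_iP_i\ge t\int_0^\infty\frac{n_z}{2t}\,dz=\frac{p_q(V)}2.
$$
Lemma 8 now gives $2\,\mathbb E_0D\ge p_q(V)-\kappa\,p_q(\text{page }k)-\kappa\tau$, as required.

For the second inequality, the total edge weight at any vertex is at most $2\omega+4\le\kappa$. So $\|g\|\le(\kappa/\tau)\max_{u,v}\|x_u-x_v\|$, and this bound also holds in step 1. ∎

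*Proof of Theorem 3.* We use the standard projected-gradient argument [24]. With step size $\rho=W\tau/(\kappa\sqrt T)$,
$$
\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\rho\langle g_i,w^*-w_i\rangle+\rho^2\|g_i\|^2.
$$
Summing and taking expectations gives
$$
\frac1T\sum_{i=1}^T\mathbb E\langle g_i,w^*-w_i\rangle\le\frac{\kappa W}{\tau\sqrt T}.
$$
By Lemma 9 and $2\kappa/\varepsilon\le1/\tau\le3\kappa/\varepsilon$,
$$
\mathbb E_\mu\Delta_{t,k}\le\kappa\tau+\frac{2\kappa W}{\tau\sqrt T}\le\varepsilon.\qquad\blacksquare
$$

### A.4 Proofs of Theorem 4 and Corollary 5

*Part (a).* Let $J=\lceil\log_2N\rceil$, $j_0=\lceil\log_2\kappa\rceil+1$ and $\varepsilon=(J+1)^{-2}$. To sample from $\mu$, draw $i\in\{0,\dots,J\}$ and $j\in\{j_0,\dots,j_0+J\}$ independently and uniformly. Then put $t=2^i$ and draw the integer $k$ uniformly from $(2^{j-1},2^j]$.

For fixed $i$ and $j$, the average of $\Delta_{t,k}$ over $k$ is at least
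$$
\mathbb P(r_*\le2^i,\ \hat r>2^{i+j})-\kappa2^{1-j}\,\mathbb P(2^{i+j-1}<\hat r\le2^{i+j}).
$$
For fixed $j$, the events in the last term are disjoint as $i$ varies. Theorem 3 therefore gives
$$
\sum_{i,j}\mathbb P(r_*\le2^i,\ \hat r>2^{i+j})\le(J+1)^2\varepsilon+\kappa\sum_{j\ge j_0}2^{1-j}\le3.
$$
Let $2^{i_*}<2r_*$ be the least power of two that is at least $r_*$. Pointwise,
$$
\log_2\frac{\hat r}{r_*}\le1+j_0+\sum_{j=j_0}^{j_0+J}\mathbf 1\{\hat r>2^{i_*+j}\}.
$$
Hence $\mathbb E\log_2(\hat r/r_*)\le\log_2\kappa+6$. The gap is at most $\log(960\sqrt B)\le\frac12\log B+7$.

*Part (b).* Put $c_t=\phi(t)-\phi(t+1)$ for $t<N$, and $c_N=\phi(N)$. These weights are nonnegative and sum to at most one. If they all vanish, the claim is trivial. Otherwise take $k=1$ and draw $t$ proportionally to $c_t$. Then
$$
\varepsilon\ge\sum_tc_t\Delta_{t,1}=\mathbb E\phi(r_*)-\kappa\,\mathbb E\phi(\hat r).
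$$

*Part (c).* Draw $t$ as in (b), using the gain $t\mapsto\phi(\kappa t)$, and draw $k$ uniformly from $\{1,\dots,\kappa\}$. The average of $\Delta_{t,k}$ over $k$ is at least
$$
\mathbb P(r_*\le t,\ \hat r>\kappa t)-\mathbb P(\hat r\le\kappa t)\ge\mathbb P(r_*\le t)-2\,\mathbb P(\hat r\le\kappa t).
$$
Summing with the weights gives
$$
\varepsilon\ge\mathbb E\phi(\kappa r_*)-2\,\mathbb E\phi\big(\kappa\lceil\hat r/\kappa\rceil\big)\ge\mathbb E\phi(\kappa r_*)-2\,\mathbb E\phi(\hat r).
$$
The NDCG bound follows from $\log_2(1+\kappa r)\le\log_2(2\kappa)\log_2(1+r)$. ∎

*Proof of Corollary 5.* Given $q$ and the sampled list $L$, viewed as a set, the target has law $p_q(\cdot\mid L)$. The sampled problem is therefore $(B,W)$-ordered, and Theorem 4(a) applies to ranks within $L$.

Fix a ranking and a target of full rank $r$, and let $R$ be its rank within $L$. Then $\mathbb ER=1+K(r-1)/(N-1)\le1+r/a$.

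Let $V$ be the top $r$ items and let $L'$ be a uniform $(K+1)$-subset of $\mathcal I$. By symmetry within $V$,
$$
\mathbb E\frac1R=a\,\mathbb E\frac{\mathbf 1\{v_+\in L'\}}{|L'\cap V|}=\frac ar\,\mathbb P(L'\cap V\ne\emptyset)\le\frac ar,
$$
where $0/0=0$. Jensen's inequality and $R\ge1$ now give
$$
\log\max\{1,r/a\}\le\mathbb E\log R\le\log\max\{1,r/a\}+\log2.
$$
Apply the left inequality to the learned ranking and the right one to $w^*$. ∎

### A.5 Proof of Theorem 6

We construct a label $y\in\{1,\dots,m\}$ and a real variable $z$ that usually locates $y$, although the low moments of $z$ carry no information about $y$. We then hide $z$ in high dimension. Let $H_j$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density.

**Step 1: quadrature.** For $n\ge2$, Gauss–Hermite quadrature [25] gives a probability measure $\sum_a\lambda_a\delta_a$ on the zeros of $H_n$. It agrees with $\mathcal N(0,1)$ on polynomials of degree at most $M=2n-1$. The nodes are at least $\pi/\sqrt{n+1/2}$ apart. This follows by Sturm comparison, since $H_n(z)e^{-z^2/4}$ solves $Y''+(n+\frac12-\frac{z^2}4)Y=0$.

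Call a node *central* if $|a|\le\gamma^{-1/2}$. By Chebyshev's inequality, central nodes carry mass at least $1-\gamma$. Put
$$
Q(z)=\prod_{a\text{ central}}(z-a),\qquad k=\deg Q^2=O(\sqrt{M/\gamma}).
$$
Fix $n$ so large that $M\ge8c(2k+8)$.

**Step 2: a background density.** Fix a compact interval $I$ containing no node. By linear independence of polynomials on $I$, there are bounded functions $\psi_0,\dots,\psi_M$ supported on $I$ with $\int\psi_iH_j=\mathbf 1\{i=j\}$ for $0\le i,j\le M$.

Let $Z\supset I$ be a large symmetric compact interval with small open neighborhoods of the central nodes removed. Choose it so that all other nodes lie in its interior. Define
$$
b=\varphi\mathbf 1_Z+\sum_{j=0}^M\Big(\int_{Z^c}H_j\varphi\Big)\psi_j.
$$
This function has the Gaussian moments of orders $0,\dots,M$. The coefficients of the $\psi_j$ tend to zero as the interval grows and the neighborhoods shrink. We may therefore fix $Z$ so that $b$ lies between two positive constants on $Z$.

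**Step 3: the joint law.** For small $\delta>0$, set $\theta(z)=Q(z)^2/\delta^2-2$. Near each central node $a$, the polynomial $Q$ has a smooth inverse $Q_a^{-1}$. Define
$$
\zeta_a(\vartheta)=Q_a^{-1}\big(\delta\sqrt{\vartheta+2}\big),\qquad\vartheta\in[-1,2].
$$
Then $\theta(\zeta_a(\vartheta))=\vartheta$, $|\zeta_a-a|=O(\delta)$ and $|\zeta_a'|=\Theta(\delta)$. In this step, implied constants do not depend on $\delta$ or $m$. For small $\delta$, the images $J_a$ of these maps are disjoint from one another and from $Z$, and $\theta\ge2$ on $Z$.

For $v\in\{1,\dots,m\}$, let $\mathcal N_v$ be the normal law with density $\frac m{\sqrt\pi}e^{-(v-m\vartheta)^2}$. Its mass outside $[-1,2]$ is at most $2e^{-m^2}$. Writing $\#$ for pushforward, define
$$
\alpha_v=\sum_{a\text{ central}}\lambda_a\,(\zeta_a)_\#\big(\mathcal N_v|_{[-1,2]}\big),
\qquad
\alpha_0=\sum_{a\text{ not central}}\lambda_a\,\mathrm{Unif}[a,a+\delta].
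$$
For small $\delta$, the measure $\alpha_0$ is supported on $Z$. Put $e_j(v)=(1-\gamma)\int H_j\,d(\alpha_v+\alpha_0)$ and
$$
\nu_v=(1-\gamma)(\alpha_v+\alpha_0)+\gamma\Big(1+\frac vm\Big)b-\sum_{j=1}^Me_j(v)\psi_j. \tag{7}
$$
By construction, $\int H_j\,d\nu_v=0$ for $1\le j\le M$.

We check that the last term of (7) is small and varies slowly with $v$. For $1\le j\le M$, let
$$
F_j(\vartheta)=\sum_{a\text{ central}}\lambda_aH_j(\zeta_a(\vartheta))+\int H_j\,d\alpha_0,
$$
extended continuously by constants outside $[-1,2]$. Since $\sum_a\lambda_aH_j(a)=0$, this function is $O(\delta)$. It is also $O(\delta)$-Lipschitz. Moreover,
$$
e_j(v)=(1-\gamma)\int F_j\,d\mathcal N_v+O(e^{-m^2}).
$$
As $\mathcal N_{v+1}$ is $\mathcal N_v$ shifted by $1/m$,
$$
|e_j(v)|=O(\delta+e^{-m^2}),\qquad|e_j(v+1)-e_j(v)|=O(\delta/m+e^{-m^2}).
$$

Fix $\delta$ small enough, and then take $m$ large. The last term of (7) is then at most $\gamma b/2$ in absolute value, and it changes by at most $\gamma b/m$ from $v$ to $v+1$. Hence, as densities on $Z$,
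$$
\nu_v\ge\gamma b/2,\qquad0\le\nu_{v+1}-\nu_v\le2\gamma b/m. \tag{8}
$$
So $\nu_v$ is a positive measure, and its total mass lies in $[1-\gamma,1+\gamma]$.

Give $(z,y)$ the law proportional to $\nu_y(dz)$. Then $\mathbb P(y=v)\le2/m$. From now on, $C$ denotes constants that depend only on $c$ and $\gamma$. The law of $z$ given $y$ matches $M$ Gaussian moments, is supported on a fixed compact set, and has density at most $Cm\,\varphi$.

**Step 4: order and optimal performance.** Define
$$
s_v^*=2vm\,\theta(z)-v^2=m^2\theta(z)^2-\big(v-m\theta(z)\big)^2.
$$
On each $J_a$, the law of $y$ given $z$ is exactly the softmax of $s^*$. On $Z$, we have $s^*_{v+1}-s^*_v\ge1$, while (8) places the increments of the log-probability in $[0,4/m]$. Since $\theta$ is bounded on the support, the scores span at most $C_0m^2\le B$ for a suitable $C_0$. Thus (1) holds.

Replace each label by $t$ items with the same score, and split its probability equally among them. Condition (1) is preserved.

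Let $E=\{z\in\bigcup_aJ_a\}$ and $\xi=y-m\theta(z)$. Put
$$
\pi_0=\frac{m(1-\gamma)\sum_{a\text{ central}}\lambda_a}{\sum_v\nu_v(\mathbb R)}\in[1-3\gamma,\,1].
$$
The law of $\xi$ restricted to $E$ is at most $\pi_0\,\mathcal N(0,\frac12)$, with equality on $[-m,m]$. For large $m$, this gives
$$
\mathbb P(E)\ge1-4\gamma,\qquad\mathbb P\big(E,\ |\xi|<\tfrac12\big)\ge0.7\cdot0.52>\tfrac13.
$$
On the latter event, $y$ is the unique best label, so $r_*$ is uniform on $\{1,\dots,t\}$. On all of $E$ we have $r_*\le t(1+2|\xi|)$, and always $r_*\le tm$. By Jensen's inequality,
$$
\mathbb E\log r_*\le\log t+\log(1+2/\sqrt\pi)+4\gamma\log m.
$$
This proves (4).

**Step 5: hiding $z$.** For a unit vector $u\in\mathbb R^N$, let the query be $q=zu+q^\perp$. Here $q^\perp$ is an independent standard Gaussian on the orthogonal complement of $u$. Call the resulting law $\mathbb P_u$.

Give each copy of label $v$ the features
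$$
x_{qv}=N^{-k/2-3}\big(v\,(1,q)^{\otimes k},\ v^2\big).
$$
Since $\mathbb E(1+\|q\|^2)^k\le CN^k$, the moment condition of Definition 1 holds for large $m$.

The polynomial $\theta(\langle u,q\rangle)$ is a linear function of $(1,q)^{\otimes k}$ with coefficient norm at most $C$. Thus $s^*$ is realized by a weight vector of norm at most $W=N^{k/2+5}$. The dimension is $d=(N+1)^k+1$, so $NdW\le N^{2k+7}$.

**Step 6: statistical queries.** Under a reference law $\mathbb P_\varnothing$, let $q$ be standard Gaussian and independent of the target, whose marginal is unchanged. The likelihood ratio of $\mathbb P_u$ has the expansion
$$
L_u=1+\sum_{j>M}a_{y,j}H_j(\langle u,q\rangle),\qquad\sum_ja_{y,j}^2\le CN.
$$
The Hermite identity $\mathbb E_\varnothing[H_i(\langle u,q\rangle)H_j(\langle u',q\rangle)]=\mathbf 1\{i=j\}\langle u,u'\rangle^j$ gives
$$
\big|\mathbb E_\varnothing(L_u-1)(L_{u'}-1)\big|\le CN\,|\langle u,u'\rangle|^M.
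$$
Hoeffding's inequality for random sign vectors provides a set $\mathcal U$ of $\lfloor e^{\sqrt N/5}\rfloor$ unit vectors whose pairwise inner products are at most $N^{-1/4}$ in absolute value.

Let $\beta=(NdW)^{-c}$ be the tolerance. Our choice of $M$ ensures $CN^{1-M/4}\le\beta^2/2$ for large $m$. Fix a query $\chi$, and suppose that $n'$ vectors in $\mathcal U$ satisfy $\mathbb E_u\chi-\mathbb E_\varnothing\chi>\beta$. Summing over these vectors and applying Cauchy–Schwarz gives
$$
(n'\beta)^2\le n'CN+(n')^2\beta^2/2.
$$
Hence $n'\le2CN/\beta^2$. The same bound holds for the opposite sign.

Fix the algorithm's random seed, and answer every query with its mean under $\mathbb P_\varnothing$. The output then does not depend on $u$. Append the $N$ queries $\mathbf 1\{\hat r\le j\}$. For all but polynomially many $u\in\mathcal U$, every query's mean under $\mathbb P_u$ is within $\beta$ of its mean under $\mathbb P_\varnothing$.

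Averaging over seeds gives one $u$ for which this agreement fails with probability $e^{-\Omega(\sqrt N)}$. For this $u$, use the oracle that returns the reference mean whenever that answer is valid.

Under $\mathbb P_\varnothing$, the target is independent of the query, and every item has probability at most $2/N$. Therefore
$$
\mathbb P_u(\hat r\le j)\le\frac{2j}N+\beta+e^{-\Omega(\sqrt N)}\le\frac{3j}N,
$$
which is (3). ∎
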